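# The Limits of Isotropic Exploration in Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners that explore as dueling bandits gradient descent (DBGD) does, by comparing the current ranker with a perturbation of it in a uniformly random direction. For DM²L, the non-stationary extension of DBGD, Lu et al. state a dynamic regret bound of $O(T^{3/4}\sqrt{1+C_T})$, where $C_T$ is the path length of the optimal rankers. We determine how far the exponents in this bound can be lowered when the update rule is unrestricted. We assume obliviously chosen concave Lipschitz utilities on the unit ball in dimension $d\ge2$, and a smooth link function with positive slope at zero. With a constant exploration radius, no update rule improves the rate for all $C_T$ at once. With any radii, even adaptive ones, the regret for $C_T\le C\le T$ is $\Omega((1+C)^{1/3}T^{2/3})$. We then show that drawing the radius from one fixed heavy-tailed distribution suffices to attain this limit for known $C$, and to attain $T^{2/3}\sqrt{1+C_T}$ for unknown $C_T$. Both upper bounds hold up to a factor that is $T^{o(1)}$ when $d=T^{o(1)}$, and the second is optimal among learners with i.i.d. radii. The matching learner comes from minimax duality and is not computationally efficient.

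**Keywords:** Online learning to rank · Dueling bandits · Dynamic regret · Lower bounds.

## 1 Introduction

In online learning to rank, a system improves its ranker from noisy comparisons made by its users. DBGD [18] generates these comparisons in a simple way: the current parameter plays against a challenger placed at distance $\delta$ in a uniformly random direction. Lu et al. [11] brought this scheme to users whose preferences drift. Their method DM²L aggregates copies of DBGD with different step sizes. Its stated dynamic regret is $O(\sqrt d\,T^{3/4}\sqrt{1+C_T})$, without knowledge of the path length $C_T$.

DM²L changes how comparisons are used, but not how they are generated. This leaves three possible causes of its slow rate: the gradient-based update, the single radius shared by all experts, and the isotropic direction. The analysis of one algorithm cannot tell them apart. We therefore fix the way challengers are generated and allow an arbitrary update rule.

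For concave Lipschitz utilities on the unit ball, under the assumptions of Section 3, we prove two lower bounds. First, a learner with a constant radius that matches the DM²L bound in stationary environments cannot beat it at any path length. Second, isotropic directions force regret $\Omega((1+C)^{1/3}T^{2/3})$ over environments with $C_T\le C\le T$, for $d\ge2$ and any choice of radii. In particular, $\sqrt T$ regret is out of reach even for one fixed quadratic utility.

These proofs are short, and most of our work goes into showing that the exponents of the second bound are exact. The difficulty is a conflict between scales. A gentle slope can be seen only by wide comparisons, which are too costly to make often. Between two of them, the optimum may move along a steep direction, and the utility may change shape at no cost in path length. We resolve the conflict with a multi-scale inequality. It bounds the regret by what comparisons of each width reveal about the optimal path at the corresponding resolution. The resulting learner is not computationally efficient. Its radii are i.i.d., and for $d=T^{o(1)}$ it meets the second lower bound up to a factor $T^{o(1)}$ when $C$ is known. Without that knowledge, it lowers the exponent $3/4$ of DM²L to $2/3+o(1)$.

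## 2 Related Work

Yue and Joachims [18] introduced DBGD with a $T^{3/4}$ bound for a fixed concave utility, and Lu et al. [11] extended it to changing utilities. Recently, Y. Lu et al. [12] obtained the same order of dynamic regret against arbitrary comparator sequences. They note that their experts must share one radius. Rates of order $\sqrt T$ are known under smoothness and strong concavity, using ellipsoidal exploration [9, 12]. To our knowledge, no published bound for dueling feedback with general concave Lipschitz utilities that change over time has an exponent below $3/4$.

More is known when function values are observed. The static regret is then $\widetilde O(d^{3/2}\sqrt T)$ [1]. Liu et al. [10] obtain a dynamic rate of order $C^{1/3}T^{2/3}$ for a known path length $C$. Both methods adapt the shape of their exploration to the data. Rajaraman and Han [14] show that $\sqrt d\,T^{3/4}$ is unavoidable for $d^2\le T\le d^{10/3}$, and He and Zhang [7] study the horizons at which one-point gradient descent is optimal. The closest lower bound in spirit is that of Hu et al. [8], who limit algorithms that use a gradient estimator only through its bias and variance. Our learners see the actual comparisons and may process them in any way.

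We rely on several existing ideas. The lower bounds combine coordinate-wise testing [16] with independent blocks [2], and the exponent $2/3$ arises as in partial monitoring with a costly revealing action [5]. The upper bound follows the Bayesian approach of Russo and Van Roy [15] and Bubeck et al. [3], and uses the exploration theorem of Bubeck and Eldan [4]. Charging regret to the entropy of the optimal path appears in [13], rounding a path to few switches in [10], and chained information bounds in [6]. The new ingredient is Lemma 4, which ties the width of a comparison to the resolution of the information it is charged to.

## 3 Problem Setup

We use the model of [11] with normalized constants. The parameter space $\mathcal W$ is the Euclidean unit ball in $\mathbb R^d$. We write $\Pi$ for the projection onto $\mathcal W$ and $\mathbb B(x,r)$ for a closed ball. An *environment* is a sequence of utilities $v_1,\dots,v_T$ with maximizers $w_1^*,\dots,w_T^*$, fixed before play. Its path length is $C_T=\sum_{t=2}^T\|w_t^*-w_{t-1}^*\|$. In round $t$, the learner submits $w_t,w_t'\in\mathcal W$ and observes whether $w_t'\succ w_t$, which happens with probability $\sigma(v_t(w_t')-v_t(w_t))$. We assume the following throughout.

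- Every $v_t$ is concave and 1-Lipschitz. Concavity is not listed in [11], but its Lemma 2 rests on a result of [18] that requires it.
- The link $\sigma$ is known, nondecreasing and 1-Lipschitz, and $\sigma(-x)=1-\sigma(x)$.
- The derivative $\sigma'$ is $L_2$-Lipschitz, and $\sigma'(0)>0$.

The sigmoid link satisfies these conditions. Let $g_t=v_t(w_t^*)-v_t$ be the *gap function*. It is convex and 1-Lipschitz, with values in $[0,2]$. The dynamic regret of [11] and the utility regret are

$$\mathrm{DR}(T)=\sum_{t=1}^T\big(\sigma(g_t(w_t))+\sigma(g_t(w_t'))-1\big),\qquad \mathrm{UR}(T)=\sum_{t=1}^T\big(g_t(w_t)+g_t(w_t')\big).$$

With $\kappa=\inf_{0<x\le2}(\sigma(x)-\frac12)/x>0$, we have

$$\kappa\,\mathrm{UR}(T)\le\mathrm{DR}(T)\le\mathrm{UR}(T).\tag{1}$$

A learner is *isotropic* if each round proceeds as follows. It chooses an incumbent $w_t$ and a radius $\delta_t\ge0$ by any randomized rule based on the past. It then draws $u_t$ uniformly from the unit sphere and sets

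$$w_t'=\Pi[w_t+\delta_tu_t].\tag{2}$$

It has *i.i.d. radii* if every $\delta_t$ is drawn from one fixed distribution, independently of the past. The incumbent may be correlated with $\delta_t$. DBGD and DM²L are isotropic learners with a *constant radius*.

Below, $c$ denotes positive constants that depend only on $\sigma$, and $c_0$ denotes universal positive constants. Their values may change between statements. We write $x^+=\max\{x,0\}$.

## 4 Lower Bounds and Method

We first give a lower bound for radii that ignore the feedback, then one for adaptive radii, and finally a method that matches them.

### 4.1 Radii That Ignore the Feedback

**Theorem 1.** *Consider an isotropic learner with i.i.d. radii whose expected dynamic regret on the stationary utility $v(w)=-\|w\|$ is at most $B>0$. For every $C\in[0,T]$, there is an environment with linear utilities and $C_T\le C$ in which*

$$\mathbb E[\mathrm{DR}(T)]\ge c\min\Big\{T,\ dT\sqrt{(1+C)/B}\Big\}.\tag{3}$$

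*If the radius is constant, there is such an environment in which*

$$\mathbb E[\mathrm{DR}(T)]\ge c\min\Big\{T,\ dT^{3/2}\sqrt{1+C}\,/B\Big\}.\tag{4}$$

*Remark 1.* For $B=O(\sqrt d\,T^{3/4})$, the second term in (4) is $\Omega(\sqrt d\,T^{3/4}\sqrt{1+C})$. This is the rate stated for DM²L, in all three parameters. Thus no choice of experts or meta algorithm improves that rate while the radius stays constant. In fixed dimension, the condition $C_T=o(\sqrt T)$ of [11] is necessary for such a learner to guarantee sublinear regret.

### 4.2 Adaptive Radii

The next bound allows any radii, and it needs less than isotropy. For an integer $q\ge1$, call a learner *$q$-spread* if it plays (2) with unit vectors $u_t$ satisfying

$$\mathbb E[u_tu_t^\top\mid\text{past},w_t,\delta_t]\preceq I/(2q).$$

For $d\ge2$, isotropic learners are $\lfloor d/2\rfloor$-spread. A learner is also $q$-spread if it samples uniformly from the unit sphere of an adaptively chosen subspace of dimension at least $2q$, in the spirit of null space exploration [17].

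**Theorem 2.** *For every $q$-spread learner and every $C\in[0,T]$, there is an environment with concave quadratic utilities and $C_T\le C$ in which*

$$\mathbb E[\mathrm{DR}(T)]\ge c\min\big\{T,\ q^{2/3}(1+C)^{1/3}T^{2/3}\big\}.$$

*For $C=0$, the utility is the same in all rounds.*

### 4.3 A Matching Method

**Theorem 3.** *For every $\epsilon\in[1/T,1]$ and every integer $K\ge1$, there is an isotropic learner with i.i.d. radii such that, in every environment,*

$$\mathbb E[\mathrm{DR}(T)]\le\Gamma\left(\epsilon T+\sqrt{\frac{T(1+C_T)}{\epsilon}}\right),\qquad\Gamma=c\,T^{1/K}(d\ln 7T)^{c_0K}.$$

*Remark 2.* Take $K=\big\lceil\sqrt{\ln(7T)/\ln(d\ln7T)}\big\rceil$. Then $\Gamma=T^{o(1)}$ whenever $d=T^{o(1)}$. For such $d\ge2$, we obtain two tight results.

- If a bound $C_T\le C\le T$ is known, $\epsilon=\min\{1,((1+C)/T)^{1/3}\}$ gives regret $(1+C)^{1/3}T^{2/3+o(1)}$. This matches Theorem 2.
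- If $C_T$ is unknown, $\epsilon=T^{-1/3}$ gives regret $T^{2/3+o(1)}\sqrt{1+C_T}$. The exponent $2/3$ is optimal by Theorem 2. Given that exponent, the factor $\sqrt{1+C_T}$ is optimal for i.i.d. radii by (3).

Once the optimum may travel a unit distance, no other way of exploring has better exponents. This follows from a routine two-point argument, which we include for completeness.

**Proposition 1.** *For every learner, isotropic or not, and every $C\in(0,T]$, there is an environment with $C_T\le C$ in which $\mathbb E[\mathrm{DR}(T)]\ge c\,C^{1/3}T^{2/3}$.*

We now describe the method behind Theorem 3 for a given prior on finitely many environments. Minimax duality removes the prior in Section 5.3.

**Scales.** Let $\Lambda$ be the number from Lemma 2 below, and set

$$M=\max\{2,T^{1/K}\},\qquad r_k=4M^{-k}\ \ (0\le k<K),\qquad r_K=0,$$

$$\alpha=\tfrac14(14\Lambda)^{-K},\qquad m=\Big\lceil d\max\Big\{1,\frac{8L_2}{\alpha\sigma'(0)}\Big\}\Big\rceil,\qquad s_k=\frac{2r_{k-1}}m.$$

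For $k\in[K]$, these choices give

$$ds_k\le2r_{k-1}\qquad\text{and}\qquad L_2\,ds_k\le\alpha\sigma'(0).\tag{5}$$

Let $\lambda_k$ be the law of the norm of a uniform point in $\mathbb B(0,ds_k)$. A *level-$k$ edge* is a pair $e=(a,b)\in\mathcal W^2$ with $\|a-b\|\le2r_{k-1}$.

**Probes.** An isotropic learner cannot compare $a$ with $b$ directly. It can, however, compare neighboring points of the segment $[a,b]$ with a common random challenger. Put $a_i=a+\frac im(b-a)$. Let $\mathcal B_i$ be the ball of radius $(d-\frac12)s_k$ around the midpoint of $a_{i-1}$ and $a_i$.

To *probe* $e$, draw $i\in[m]$ and $\xi\in\{0,1\}$ uniformly and independently. Play (2) with incumbent $w=a_{i-1+\xi}$ and an independent radius $\delta\sim\lambda_k$. The outcome of the probe is

$$Z=\frac{2m(2\xi-1)}{\beta\,\sigma'(0)}\ \mathbb I\{w+\delta u\in\mathcal B_i\}\ \mathbb I\{w'\succ w\},\qquad\beta=\Big(1-\frac1{2d}\Big)^d\ge\frac12.$$

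Hence $|Z|\le H:=4m/\sigma'(0)$.

---

**Algorithm 1** Multi-scale probing

**Require:** a prior, $\epsilon$ and $K$. For $t=1,\dots,T$:

1. Compute the posterior mean $\bar g$ of $g_t$ given the records $X_1,\dots,X_{t-1}$.
2. Draw $k\in[K]$ uniformly. Draw $e=(a,b)$ from the distribution $\nu_k$ that Lemma 4 builds from $\bar g$.
3. With probability $\epsilon/(\epsilon+r_{k-1})$, call the round *wide* and draw $\delta_t\sim\lambda_k$. Otherwise set $\delta_t=0$.
4. If the round is wide, then with probability $(\epsilon+r_{k-1})/(\epsilon+r_{k-1}+\bar g(b))$, probe $e$ with radius $\delta_t$ and record $X_t=(k,e,Z)$.
5. If no probe was made, play (2) with a minimizer of $\bar g$ as the incumbent, and record $X_t=\varnothing$.

---

The law of $\delta_t$ depends on neither the prior nor the past.

## 5 Analysis

We prove the two lower bounds first, followed by Theorem 3 and Proposition 1. By (1), it suffices to bound the utility regret.

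### 5.1 Proof of Theorem 1

Both lower bounds use the same family of environments. Fix $q\in[d]$ and $h\in(0,1/16]$, and let $P$ be the projection onto the last $d-q$ coordinates. For $\theta\in\{\pm q^{-1/2}\}^q\times\{0\}^{d-q}$, define

$$v_\theta(w)=h\langle\theta,w\rangle-\tfrac18\|Pw\|^2.$$

This utility is concave and 1-Lipschitz on $\mathcal W$. Its unique maximizer is $\theta$, and its gap function is

$$g_\theta(w)=h(1-\langle\theta,w\rangle)+\tfrac18\|Pw\|^2\le\tfrac14.\tag{6}$$

Take $N=\lfloor C/2\rfloor+1$ blocks of length $n=\lfloor T/N\rfloor$, and draw $\theta$ uniformly and independently for each block. Any remaining rounds keep the last utility. Then

$$C_T\le C,\qquad Nn\ge T/2,\qquad n\le3T/(1+C).\tag{7}$$

It suffices to bound the regret averaged over these draws.

**Lemma 1.** *Fix any learner and one block, and let $S=\mathbb E\sum_t\|w_t-w_t'\|^2$, where the sum is over the block. If $h^2S\le q^2/48$, then the expected utility regret in the block is at least $hn/8$.*

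*Proof.* Let $\mathbb P_\theta$ be the law of the interaction up to the end of the block, given the block's parameter $\theta$. Let $\theta^i$ be $\theta$ with coordinate $i$ negated.

By (6), all comparison probabilities lie in $[1/4,3/4]$. On this interval, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. Replacing $\theta$ by $\theta^i$ changes the probability in round $t$ by at most $2h|w_{t,i}-w_{t,i}'|/\sqrt q$. The chain rule therefore gives

$$\frac1q\sum_{i=1}^q\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le\frac{64h^2S}{3q^2}\le\frac12.$$

By the Pinsker and Jensen inequalities, the corresponding average total variation distance is at most $1/2$. So in each round of the block, the expected fraction of $i\in[q]$ with $\theta_iw_{t,i}\le0$ is at least $1/4$. Since $\|w_t\|\le\|\theta\|=1$,

$$1-\langle\theta,w_t\rangle\ge\tfrac12\|w_t-\theta\|^2\ge\tfrac1{2q}\,\big|\{i\in[q]:\theta_iw_{t,i}\le0\}\big|.$$

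The expectation of the right side is at least $1/8$, and (6) completes the proof. ∎

Now let $m_p=\mathbb E[\min\{\delta_1,1\}^p]$. If $w_t+\delta_tu_t\in\mathcal W$, then $\|w_t\|+\|w_t'\|\ge\delta_t$. Otherwise $\|w_t'\|=1$. The utility $-\|w\|$ therefore yields $B\ge\kappa Tm_1$.

In general $m_2\le m_1$, and for a constant radius $m_2=m_1^2$. Thus $m_2\le\bar m$, where $\bar m=B/(\kappa T)$ in general and $\bar m=(B/(\kappa T))^2$ for a constant radius.

Since $\|w_t-w_t'\|\le\min\{\delta_t,2\}$, every block has $S\le4n\bar m$. Choose $q=d$, which makes the utilities linear, and $h=\min\{1/16,\ d/(14\sqrt{n\bar m})\}$. Lemma 1 applies to every block, so the total utility regret is at least $hT/16$. Substituting (7) and the two values of $\bar m$ gives (3) and (4). ∎

### 5.2 Proof of Theorem 2

We use the same environments with the learner's $q$. Taking traces in the definition of a $q$-spread learner shows that $2q\le d$. The point of the proof is that every displacement is paid for along the steep coordinates.

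The projection in (2) divides by a number in $[1,1+\delta_t]$. Hence

$$\|Pw_t\|^2+\|Pw_t'\|^2\ge\frac{\|Pw_t\|^2+\|Pw_t+\delta_tPu_t\|^2}{(1+\delta_t)^2}\ge\frac{\delta_t^2\|Pu_t\|^2}{2(1+\delta_t)^2}.$$

The spread condition gives $\mathbb E[\|Pu_t\|^2\mid\text{past},w_t,\delta_t]\ge1/2$. We also have $\|w_t-w_t'\|\le\min\{\delta_t,2\}\le3\delta_t/(1+\delta_t)$. Combining these facts,

$$\mathbb E\|w_t-w_t'\|^2\le36\,\mathbb E\big[\|Pw_t\|^2+\|Pw_t'\|^2\big].$$

By (6), the expected utility regret of a block is at least $S/288$.

Set $h=\frac1{16}\min\{1,(q^2/n)^{1/3}\}$. If $h^2S\le q^2/48$, Lemma 1 shows that the block has regret at least $hn/8$. Otherwise its regret is at least $q^2/(13824h^2)$. This is also at least $hn/8$, because $q^2\ge4096h^3n$. The total is at least $hT/16$, and (7) gives the theorem. When $C=0$, there is only one block. ∎

### 5.3 Proof of Theorem 3

We use the following result.

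**Theorem (Bubeck and Eldan [4, Theorem 1]).** *Let $D\subset\mathbb R^d$ be a convex body of diameter at most 1, let $\phi:D\to[0,\infty)$ be convex and 1-Lipschitz, and let $\eta\in(0,1]$. There is a probability measure $\mu$ on $D$ such that, for every convex 1-Lipschitz $G:D\to\mathbb R$ with $\min G<-\eta$,*

$$\mu\Big\{x:|\phi(x)-G(x)|>\frac{c_0\max\{\eta,\phi(x)\}}{d^{7.5}\log(1+d/\eta)}\Big\}>\frac{c_0}{d^3\log(1+d/\eta)}.$$

We need it in an integrated form.

**Lemma 2.** *There is a number $\Lambda$ with $2\le\Lambda\le(d\ln7T)^{c_0}$ and the following property. For every convex body $D\subseteq\mathcal W$ and every convex 1-Lipschitz $\phi$ on $D$, there is a finitely supported probability measure $\mu$ on $D$ such that every convex 1-Lipschitz $G$ on $D$ satisfies*

$$\min\phi-\min G\le\frac1T+\int\big(\Lambda|\phi-G|-(\phi-\min\phi)\big)^+d\mu.$$

*Proof.* Assume $\min\phi=0$, and write $y=-\min G$. Consider the numbers $\eta_i=2^i/(2T)<4$ with $i\ge0$. There are $n_0=O(\ln7T)$ of them.

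Apply the cited theorem to $\phi(4\,\cdot)/4$ on $D/4$, with parameter $\eta_i/4$. We obtain measures $\mu_i$ on $D$ and a number $Q$ with $1\le Q\le(d\ln7T)^{c_0}$ such that, whenever $y>\eta_i$,

$$\mu_i\big\{|\phi-G|\ge\max\{\eta_i,\phi\}/Q\big\}\ge1/Q.$$

Let $\mu$ be the average of the $\mu_i$, and let $\Lambda=Q(1+2n_0Q)$. We claim that the integral in the lemma is at least $y-1/(2T)$.

- If $y\le1/(2T)$, there is nothing to prove.
- If $1/(2T)<y\le4$, choose $i$ with $\eta_i<y\le2\eta_i$. The integrand is at least $2n_0Q\eta_i$ on a set of $\mu$-measure at least $1/(n_0Q)$.
- If $y>4$, then $G\le-y/2$ on all of $D$, so the integrand is at least $y$ everywhere.

The integrand is $(2\Lambda+1)$-Lipschitz for every $G$. Rounding $\mu$ to a sufficiently fine finite net therefore costs at most another $1/(2T)$. ∎

Next, we show that a probe estimates a difference of gaps with a small relative bias.

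**Lemma 3.** *If a level-$k$ edge $(a,b)$ is probed in a round with gap function $g$, then*

$$\big|\mathbb E[Z\mid g]-(g(b)-g(a))\big|\le\alpha\,(g(a)+g(b)).$$

*Proof.* The point $w+\delta u$ is uniform in $\mathbb B(w,ds_k)$. For both values of $\xi$, this ball contains $\mathcal B_i$, which occupies a fraction $\beta$ of its volume. With $z_i$ uniform in $\mathcal B_i$, we get

$$\mathbb E[Z\mid g]=\frac1{\sigma'(0)}\sum_{i=1}^m\mathbb E\Big[\sigma\big(g(a_i)-g(\Pi z_i)\big)-\sigma\big(g(a_{i-1})-g(\Pi z_i)\big)\Big].$$

Both arguments of $\sigma$ lie in $[-ds_k,ds_k]$. On this interval, $|\sigma'/\sigma'(0)-1|\le\alpha$ by (5). The bias is therefore at most $\alpha\sum_i|g(a_i)-g(a_{i-1})|$. Since $g$ is convex and nonnegative, this sum is at most $g(a)+g(b)$. ∎

**Sketches of the optimal path.** For an environment, let $j\ge0$ be the integer with $2^j\le1+C_T<2^{j+1}$. Put

$$\gamma=\gamma_j=\epsilon+\sqrt{2^j/(\epsilon T)},\qquad\ell_k=\max\{M^{-k},\gamma\}.$$

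Then $1/T\le\ell_k\le2^{j+1}$ and $\ell_K=\gamma$.

For each resolution $\ell\ge1/T$, fix an $(\ell/3)$-net of $\mathcal W$ with at most $(7T)^d$ points. The *$\ell$-sketch* of the optimal path starts at the net point nearest to $w_1^*$. It stays in place until its distance from $w_t^*$ would exceed $\ell$, and then jumps to the net point nearest to $w_t^*$. Ties are broken by a fixed rule.

The optimum travels at least $2\ell/3$ before each jump. For $\ell\le2^{j+1}$, the sketch thus has at most $1+3\cdot2^j/\ell\le5\cdot2^j/\ell$ constant pieces. Each piece is described by a starting time and a net point.

Let $S_0$ be constant. For $k\ge1$, let $S_k$ consist of $j$ and the sketches at resolutions $\ell_1,\dots,\ell_k$. For a given $j$, the number $N_{j,k}$ of possible values of $S_k$ satisfies

$$\ln N_{j,k}\le10Kd\ln(7T)\,2^j/\ell_k.\tag{11}$$

Now fix a round $t$ and a finitely supported distribution over environments, which will later be the posterior. Write $g=g_t$, $\bar g=\mathbb Eg$ and $\bar g^*=\min\bar g$. For a level-$k$ edge $e$ with probe outcome $Z$, define

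$$J_k(e)=\big|\mathbb E[Z\mid S_k]-\mathbb E[Z]\big|.$$

The next lemma is the key step. It says that the best available ranker has small regret unless, at some level, probes are informative about the sketch of that level.

**Lemma 4.** *For each $k\in[K]$, there is a finitely supported distribution $\nu_k$ on level-$k$ edges $(a,b)$ with $\bar g(a)\le\bar g(b)$, depending only on $\bar g$, such that*

$$\bar g^*\le2\,\mathbb E\gamma+\frac2\alpha\sum_{k=1}^K\left(\frac1T+\mathbb E\int\big(J_k(e)-\alpha\bar g(b)\big)^+d\nu_k(e)\right).$$

*Proof.* In this proof, $g^k=\mathbb E[g\mid S_k]$, so $g^0=\bar g$. We compare the learner with a player who is told $S_1,\dots,S_K$ in turn and may move a shorter distance after each one.

*Step 1: Value functions.* For $x\in\mathcal W$, let $D_k(x)=\mathcal W\cap\mathbb B(x,r_{k-1}-r_k)$. Define

$$G_K=g^K,\qquad G_{k-1}(x)=\mathbb E\Big[\min_{D_k(x)}G_k\ \Big|\ S_{k-1}\Big],\qquad\phi_k(x)=\min_{\mathcal W\cap\mathbb B(x,r_k)}\bar g.$$

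Let $p_k(x)$ be a point attaining the last minimum.

Minimization over $\mathcal W\cap\mathbb B(\cdot,r)$ preserves convexity. It also preserves the Lipschitz constant: if $w$ is feasible for $x$, then $\Pi[w+x'-x]$ is feasible for $x'$ and lies within $\|x'-x\|$ of $w$. So all $G_k$ and $\phi_k$ are convex and 1-Lipschitz.

Every $w\in\mathcal W\cap\mathbb B(x,r_{k-1})$ is within $r_k$ of a point of $D_k(x)$ on the segment $[x,w]$. This has two consequences. First, $\phi_{k-1}(x)=\min_{D_k(x)}\phi_k$. Second, backward induction gives $G_k(x)\le g^k(w)$ for all $w\in\mathcal W\cap\mathbb B(x,r_k)$. Thus the local regret

$$\rho_k(x)=g^k(p_k(x))-G_k(x)$$

is nonnegative, and $\rho_K=0$.

Let $y_0=0$. For $k\ge1$, let $y_k$ be the position of the $\ell_k$-sketch in round $t$, which is determined by $S_k$. We claim that $y_k\in D_k(y_{k-1})$.

- For $k=1$, this holds because $r_0-r_1\ge2$.
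- If $k\ge2$ and $\ell_{k-1}=\gamma$, the two sketches coincide.
- Otherwise, $\|y_k-y_{k-1}\|\le2\ell_{k-1}=r_{k-1}/2\le r_{k-1}-r_k$.

It follows that $G_0(y_0)\le\mathbb E\,g(y_K)\le\mathbb E\gamma$.

Set $\alpha_k=\frac14(14\Lambda)^{-k}$, so that $\alpha_K=\alpha$, and define

$$U_k(x)=\Big(\rho_k(x)-\alpha_k\big[\bar g(p_k(x))+g^k(p_k(x))\big]\Big)^+.$$

Since $p_0(y_0)$ minimizes $\bar g$ over all of $\mathcal W$, we have

$$U_K=0\qquad\text{and}\qquad U_0(y_0)\ge\tfrac12\bar g^*-\mathbb E\gamma.\tag{12}$$

*Step 2: From one level to the next.* Fix $k\in[K]$ and $x\in\mathcal W$. Let $\mu_{k,x}$ be the measure that Lemma 2 assigns to $\phi_k$ on $D_k(x)$. Put $a=p_{k-1}(x)$.

For $x'\in D_k(x)$, put $b=p_k(x')$ and $e=(a,b)$. Both endpoints lie in $\mathbb B(x,r_{k-1})$. Hence $e$ is a level-$k$ edge, and $\bar g(a)\le\bar g(b)$. Define

$$\Delta=\big(\bar g(b)-\bar g(a)\big)-\big(g^k(b)-g^k(a)\big).$$

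For each value of $S_k$, apply Lemma 2 to $G=G_k+\bar g(a)-g^k(a)$. The minimum of $\phi_k$ on $D_k(x)$ is $\bar g(a)$, and $\phi_k(x')-G(x')=\Delta+\rho_k(x')$. Therefore

$$g^k(a)-\min_{D_k(x)}G_k\le\frac1T+\int\Big(\Lambda\big(|\Delta|+\rho_k(x')\big)-\bar g(b)+\bar g(a)\Big)^+d\mu_{k,x}(x').\tag{13}$$

We now bound the integrand. Let $A=g^k(a)+\bar g(b)$. By the definition of $\Delta$,

$$g^k(b)+\bar g(a)\le A+|\Delta|.\tag{14}$$

Average Lemma 3 once conditionally on $S_k$ and once unconditionally. Together with (14), this gives $|\Delta|\le J_k(e)+\alpha(2A+|\Delta|)$, and hence

$$|\Delta|\le2J_k(e)+4\alpha A.$$

The definition of $U_k$ and (14) give $\rho_k(x')\le U_k(x')+\alpha_k(2A+|\Delta|)$. Since $\alpha\le\alpha_k\le1$ and $\bar g(b)\le A$, we obtain

$$\begin{aligned}|\Delta|+\rho_k(x')&\le U_k(x')+4J_k(e)+10\alpha_kA\\&\le U_k(x')+4\big(J_k(e)-\alpha\bar g(b)\big)^++14\alpha_kA.\end{aligned}$$

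We have $14\Lambda\alpha_k=\alpha_{k-1}\le1$. Because $\bar g(a)\le\bar g(b)$,

$$\alpha_{k-1}A-\bar g(b)+\bar g(a)\le\alpha_{k-1}\big(g^k(a)+\bar g(a)\big).$$

The integrand in (13) is therefore at most

$$\alpha_{k-1}\big(g^k(a)+\bar g(a)\big)+\Lambda U_k(x')+4\Lambda\big(J_k(e)-\alpha\bar g(b)\big)^+.$$

Take expectations in (13) given $S_{k-1}$. The left side becomes $\rho_{k-1}(x)$, and the first term above becomes the quantity subtracted in $U_{k-1}(x)$. The remaining terms are nonnegative, so

$$\mathbb EU_{k-1}(x)\le\frac1T+\Lambda\int\mathbb E\Big[U_k(x')+4\big(J_k(e)-\alpha\bar g(b)\big)^+\Big]d\mu_{k,x}(x').\tag{15}$$

*Step 3: Unrolling.* Start at $x_0=y_0$, and draw $x_k\sim\mu_{k,x_{k-1}}$ for $k=1,\dots,K$. Let $\nu_k$ be the law of the edge $(p_{k-1}(x_{k-1}),p_k(x_k))$. It is finitely supported and depends only on $\bar g$. Iterating (15), and using (12) and $4\Lambda^K\le1/\alpha$, proves the lemma. ∎

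**Bayesian regret.** Run Algorithm 1 under a finitely supported prior. The records take finitely many values, so no measurability issue arises. For now, fix a round $t$ and condition on $X_1,\dots,X_{t-1}$. Given $k$ and $e$, a probe is made with probability

$$\pi_k(e)=\frac\epsilon{\epsilon+r_{k-1}+\bar g(b)}.$$

During a probe, the incumbent lies on $[a,b]$, where $\bar g\le\bar g(b)$ by convexity. Hence $\mathbb E\,g(w_t)\le\bar g^*+\epsilon$. By (5), $\mathbb E\,\delta_t\le2\epsilon$. Since $g(w_t')\le g(w_t)+\delta_t$,

$$\mathbb E\big[g(w_t)+g(w_t')\big]\le2\bar g^*+4\epsilon.\tag{16}$$

Let $I_{k,t}$ be the KL divergence of the law of $X_t$ given $S_k$ from the law of $X_t$. It is a function of $S_k$ and the earlier records. The learner's choices in round $t$ are independent of the environment given those records, and $|Z|\le H$. Pinsker's inequality thus gives

$$I_{k,t}\ge\frac1{2KH^2}\int\pi_k(e)J_k(e)^2\,d\nu_k(e).\tag{17}$$

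Define $\omega_k=\ell_k/(\epsilon\gamma)$, which depends on the environment only through $j$. From $\epsilon\le\gamma\le\ell_k$ and $r_{k-1}\le4M\ell_k$, we get

$$\frac1{\bar g(b)+\gamma}\le\frac{\pi_k(e)}\epsilon\Big(1+\frac{r_{k-1}}\gamma\Big)\le5M\omega_k\,\pi_k(e).$$

Using $(x-y)^+\le x^2/(4y)$ for $y>0$, it follows that

$$\big(J_k(e)-\alpha\bar g(b)\big)^+\le\alpha\gamma+\frac{J_k(e)^2}{4\alpha(\bar g(b)+\gamma)}\le\alpha\gamma+\frac{5M\omega_k}{4\alpha}\,\pi_k(e)J_k(e)^2.$$

Combining this with Lemma 4, (17) and $1/T\le\gamma$ yields

$$\bar g^*\le\Big(2+\frac{4K}\alpha\Big)\mathbb E\gamma+\frac{5KMH^2}{\alpha^2}\sum_{k=1}^K\mathbb E[\omega_kI_{k,t}].\tag{18}$$

It remains to sum the information over the rounds. From here on, probabilities refer to the prior. For each value $s$ of $S_k$, the chain rule gives

$$\mathbb E\Big[\sum_{t=1}^TI_{k,t}\ \Big|\ S_k=s\Big]=\mathrm{KL}\big(\mathbb P_{X_{1:T}\mid S_k=s}\,\|\,\mathbb P_{X_{1:T}}\big)\le\ln\frac1{\mathbb P(S_k=s)}.$$

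Consequently,

$$\sum_{t=1}^T\mathbb E[\omega_kI_{k,t}]\le\mathbb E[\omega_k\ln N_{j,k}]+\mathbb E\Big[\omega_k\ln\frac1{\mathbb P(j)}\Big].$$

Note that $2^j/(\epsilon\gamma_j)\le T\gamma_j$. By (11), the first term is at most $10Kd\ln(7T)\,T\,\mathbb E\gamma$.

For the second term, $\omega_k$ is largest when $j=0$. There it is at most $2/(\epsilon\gamma_0)\le2T\gamma_0\le2T\,\mathbb E\gamma$. The entropy of $j$ is at most $\ln(7T)$. Therefore

$$\sum_{t=1}^T\mathbb E[\omega_kI_{k,t}]\le12Kd\ln(7T)\,T\,\mathbb E\gamma.\tag{19}$$

Summing (16) and (18) over the rounds and applying (19), we obtain

$$\mathbb E[\mathrm{UR}(T)]\le\Gamma_0\,T\,\mathbb E\gamma,\qquad\Gamma_0=8+\frac{8K}\alpha+\frac{120K^3MH^2d\ln(7T)}{\alpha^2}.\tag{20}$$

Since $H\le cd/\alpha$ and $M\le2T^{1/K}$, we have $\Gamma_0\le c\,T^{1/K}(d\ln7T)^{c_0K}$.

**Removing the prior.** By the Arzelà–Ascoli theorem, there is a finite set $\mathcal E$ of environments with the following property. For every environment, some member of $\mathcal E$ has the same $j$ and has gap functions within $T^{-2}$ of it, uniformly over rounds and points.

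Consider all isotropic learners with i.i.d. radii whose radius law is that of Algorithm 1. Assign to each the vector of values $\mathbb E[\mathrm{UR}(T)]-\Gamma_0T\gamma$ on the members of $\mathcal E$. The class is closed under random mixtures, so these vectors form a bounded convex set. By (20), for every prior on $\mathcal E$, some vector in this set has nonpositive average. The minimax theorem then gives one learner for which every coordinate is at most 1.

Passing from a member of $\mathcal E$ to an environment that it approximates changes each comparison probability by at most $2T^{-2}$. The law of the interaction changes by at most $2/T$ in total variation. Since $0\le\mathrm{UR}(T)\le4T$, the expected utility regret changes by at most $8+2/T\le10$. In every environment, this learner therefore satisfies

$$\mathbb E[\mathrm{DR}(T)]\le\Gamma_0T\gamma+11.$$

Finally, $1\le T\gamma\le\epsilon T+\sqrt{T(1+C_T)/\epsilon}$, which completes the proof. ∎

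### 5.4 Proof of Proposition 1

Let $h=\frac12(C/T)^{1/3}$. Split the rounds into blocks of length $n=\lceil1/(4h^2)\rceil$, where the last block may be shorter. In each block, draw an independent uniform sign $\zeta$ and use the utility $-\frac18\|w-\zeta he_1\|$. The path length is at most $2hT/n\le8h^3T=C$.

Comparison probabilities lie in $[1/4,3/4]$, and changing $\zeta$ changes them by at most $h/2$. Before any round, the comparisons already made in its block thus contribute a KL divergence of at most $\frac43h^2(n-1)\le\frac13$. By Pinsker's inequality, $\zeta w_{t,1}\le0$ with probability at least $1/4$. On that event, the gap of $w_t$ is at least $h/8$. The expected utility regret is therefore at least $hT/32$. ∎

## 6 Conclusion and Future Work

We have located the limits of DBGD-style exploration for concave Lipschitz utilities on the unit ball in dimension $d\ge2$. With a constant radius, the rate stated for DM²L cannot be improved for all path lengths at once. For $d=T^{o(1)}$, random radii lower the exponent of $T$ from $3/4$ to $2/3+o(1)$, and no isotropic learner goes below $2/3$. For a known path length bound $C\ge1$, the resulting exponents are optimal among all learners.

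Three questions remain open. Our matching learner is not efficient, and it would be useful to reach the same rate with a practical update rule. The factor $\Gamma$ is subpolynomial but not polylogarithmic, and we do not determine the optimal dependence on $d$. Finally, (3) shows that the factor $\sqrt{1+C_T}$ is unavoidable for i.i.d. radii when $C_T$ is unknown. We do not know whether adaptive radii can reduce it to $(1+C_T)^{1/3}$.
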